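\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[The Pickands process]{A short proof of the Gaussian limit of the Pickands process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fall and Lo studied the weak limit in $\ell^\infty([a,b])$, $0<a<b<1$, of the Pickands process
\[
P_n(s)=\frac{1}{\log(1/s)}\log\frac{X_{n-k+1,n}-X_{n-[k/s]+1,n}}{X_{n-[k/s]+1,n}-X_{n-[k/s^2]+1,n}}
\]
by means of a weighted approximation of the uniform empirical process. We obtain the limit from Donsker's theorem and one deterministic inequality for three values of the quantile function. The inequality covers the three extremal domains and both centerings of the process. No coupling and no second order condition are needed. We also correct the printed covariance function and determine the range over which the regularity conditions must hold.
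\end{abstract}

\maketitle

\section{Introduction}

\noindent Take an independent sample of size $n$ from a distribution function $F$, write $X_{1,n}\le\dots\le X_{n,n}$ for its order statistics, and choose integers $k=k(n)$ such that
\begin{equation}\label{k}
k\to\infty\quad\text{and}\quad k/n\to0\quad\text{as }n\to\infty.
\end{equation}
With $[\,\cdot\,]$ denoting the integer part, the Pickands process is
\[
P_n(s)=\frac{1}{\log(1/s)}\log\frac{X_{n-k+1,n}-X_{n-[k/s]+1,n}}{X_{n-[k/s]+1,n}-X_{n-[k/s^2]+1,n}},\qquad 0<s<1.
\]
Here and below, such an expression is given the value $0$ when it is undefined.

\medskip
\noindent The variable $P_n(1/2)$ is the estimator of the extreme value index introduced by Pickands \cite{pickands}. Dekkers and de Haan \cite{ddh} proved its asymptotic normality. Other ratios of spacings, and mixtures of them, were examined by Fraga Alves \cite{alves}, Drees \cite{drees}, Yun \cite{yun} and Segers \cite{segers}, among others, and \cite{drees} contains a functional limit theorem for a process of Pickands estimators.

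\medskip
\noindent The usual route to results at the level of processes is a Gaussian approximation of the tail quantile process, which rests on a strong approximation and a second order condition; see \cite{drees} and \cite[Section 2.4]{dhf}. Fall and Lo \cite{fl} work instead with the Karamata and de Haan representations of $F^{-1}$. They use the coupling of Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason \cite{cchm} to expand each order statistic, and then assemble the spacings and their ratio. Their argument is written out for the Fr\'echet domain.

\medskip
\noindent We prove their main theorem, with two necessary corrections to its statement, without approximating the tail quantile process of $F$. The Pickands ratio is unaffected by location and scale. Up to an explicit error, it therefore depends only on two ratios of uniform order statistics (Lemma \ref{lem}). These are ratios of exponential partial sums, to which Donsker's theorem applies directly. The same lemma, at nonrandom points, disposes of the bias.

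\medskip
\noindent The ingredients are classical. Measuring both spacings from the middle order statistic and passing to exponential variables is the device of \cite{ddh} for $s=1/2$. Exponential partial sums were used for Hill processes in \cite{rs,zds}. What is added here is the uniform inequality of Lemma \ref{lem} and the reduction of the whole theorem to it.

\section{Results}

\noindent Put $Q(u)=F^{-1}(1-u)$ for $0<u<1$, where $F^{-1}(t)=\inf\{x:F(x)\ge t\}$. Suppose that $F$ lies in an extremal domain with extreme value index $K\in\mathbb R$. This number is written $K(\gamma)$ in \cite{fl}, where the Gumbel case $K=0$ is labelled $\gamma=+\infty$. The Karamata and de Haan representations read
\begin{equation}\label{rep}
Q(u)=\begin{cases}
r(u), & K>0,\\
x_0-r(u), & K<0,\\
d-r(u)+\int_u^1 t^{-1}r(t)\,dt, & K=0,
\end{cases}
\end{equation}
with
\begin{equation}\label{r}
r(u)=c\,(1+p(u))\,u^{-K}\exp\Big(\int_u^1 t^{-1}\beta(t)\,dt\Big).
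\end{equation}
Here $c>0$, $x_0$ and $d$ are constants, and $p(u),\beta(u)\to0$ as $u\to0$. (In \cite{fl} the function $\beta$ is called $b$. The exponent printed there for $K<0$ must be read as $-K$, since $x_0-Q(u)\to0$.)

\medskip
\noindent Fix $0<a<b<1$ and set
\[
\varepsilon(w)=\sup_{0<t\le w}\big(|p(t)|+|\beta(t)|\big).
\]
The regularity condition is
\begin{equation}\tag{RC}\label{RC}
\sqrt k\,\varepsilon(Lk/n)\to0\quad\text{for some }L>a^{-2}.
\end{equation}
For $0<u<v<w<1$ define
\[
\Pi_s(u,v,w)=\frac1{\log(1/s)}\log\frac{Q(u)-Q(v)}{Q(v)-Q(w)},
\]
and let $p_n(s)=\Pi_s(k/n,[k/s]/n,[k/s^2]/n)$. The two processes of interest are
\[
\kappa_n(s)=\sqrt k\,(P_n(s)-p_n(s)),\qquad \kappa_n^*(s)=\sqrt k\,(P_n(s)-K).
\]
Finally, put
\[
h(z)=\int_0^z e^{Kt}\,dt,\qquad g(s)=\frac{1}{\log(1/s)\,h(\log(1/s))}.
\]
Thus $g(s)=K/\{(s^{-K}-1)\log(1/s)\}$ if $K\ne0$, and $g(s)=(\log s)^{-2}$ if $K=0$.

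\begin{theorem}\label{main}
Let $F$ be in an extremal domain with index $K\in\mathbb R$, and assume \eqref{k} and \eqref{RC}. Then both $\kappa_n$ and $\kappa_n^*$ converge weakly in $\ell^\infty([a,b])$ to the continuous centered Gaussian process
\begin{equation}\label{G}
\mathbb G(s)=g(s)\big\{B(s)-B(s^2)-s^{-K}\big(B(1)-B(s)\big)\big\},
\end{equation}
where $B$ is a standard Brownian motion. For $s\le t$, its covariance is
\begin{equation}\label{cov}
\Gamma(s,t)=g(s)g(t)\big\{(s-t^2)^+-s^{-K}\big(t-\max(s,t^2)\big)+(st)^{-K}(1-t)\big\}.
\end{equation}
\end{theorem}

\noindent This is Theorem 1 of \cite{fl}, without its assumptions $F(1)=0$ and $(\log\log n)/k\to0$, and with the following two corrections.

First, \eqref{cov} replaces the covariance printed in \cite{fl}, which is incorrect.

Second, conditions (RC1) and (RC2) of \cite{fl} together are the limit in \eqref{RC} with $L=\lambda[a^{-2}]$, for an unspecified $\lambda>1$. If they are assumed for every $\lambda>1$, they imply \eqref{RC}. If they are assumed for a single $\lambda$, Theorem \ref{main} applies whenever $\lambda[a^{-2}]>a^{-2}$, and for every other $\lambda$ the assertion is false.

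Both points are justified in Section \ref{printed}, which the proof does not use.

\section{Proof of the results}

\noindent Let $S_j$ be the sum of the first $j$ terms of a sequence of independent standard exponential variables. We use two textbook facts: the representation of uniform order statistics \cite[Corollary 1.6.9]{reiss}, and Donsker's theorem \cite[Theorem 14.1]{bill}. In the latter the limit is continuous, so the uniform norm may be used.

\begin{theorem}\label{tools}
\textup{(i)} The vector $(S_j/S_{n+1})_{1\le j\le n}$ has the law of the order statistics of $n$ independent uniform variables on $(0,1)$.

\textup{(ii)} For each $M>0$, the process $\tau\mapsto k^{-1/2}(S_{[k\tau]}-k\tau)$ converges weakly in $\ell^\infty([0,M])$, as $k\to\infty$, to a standard Brownian motion $W$.
\end{theorem}

\noindent Everything that concerns $F$ is contained in the next lemma.

\begin{lemma}\label{lem}
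There are constants $\eta,C>0$, depending only on $K,a,b$, with the following property. For $s\in[a,b]$ and $0<u<v<w<1$, put
\[
x=\log(sv/u),\qquad y=\log(sw/v),\qquad \delta=x^2+y^2+\varepsilon(w).
\]
If $\delta\le\eta$, then $Q(u)>Q(v)>Q(w)$ and
\[
\big|\Pi_s(u,v,w)-K-g(s)(s^{-K}x-y)\big|\le C\delta .
\]
\end{lemma}

\begin{proof}
Take $\eta\le1/2$. The constants in the $O$-terms depend only on $K,a,b$. With $\ell=\log(1/s)$ we have $u=ve^{-\ell-x}$ and $w=ve^{\ell+y}$. If $ve^{-z}\in[u,w]$, then $|z|\le1+\log(1/a)$, and \eqref{r} gives
\[
\frac{r(ve^{-z})}{r(v)}=e^{Kz}\,\frac{1+p(ve^{-z})}{1+p(v)}\exp\Big(\int_{ve^{-z}}^{v}t^{-1}\beta(t)\,dt\Big)=e^{Kz}+O(\delta).
\]
By \eqref{rep}, the difference $Q(ve^{-z})-Q(v)$ equals
\[
\operatorname{sgn}(K)\{r(ve^{-z})-r(v)\}\quad\text{or}\quad r(v)-r(ve^{-z})+\int_0^z r(ve^{-t})\,dt,
\]
according as $K\neq0$ or $K=0$. Hence, in every case,
\[
Q(ve^{-z})-Q(v)=\sigma\{h(z)+O(\delta)\},
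\]
where $\sigma=|K|r(v)>0$ if $K\ne0$, and $\sigma=r(v)>0$ if $K=0$.

Take $z=\ell+x$ and $z=-\ell-y$, and expand $h$ to first order at $\ell$ and $-\ell$. Since $h'(\pm\ell)=s^{\mp K}$ and $h(-\ell)=-s^Kh(\ell)$, we get
\begin{align*}
Q(u)-Q(v)&=\sigma\,\{h(\ell)+s^{-K}x+O(\delta)\},\\
Q(v)-Q(w)&=\sigma s^K\{h(\ell)+y+O(\delta)\}.
\end{align*}
Now $h(\ell)\ge h(\log(1/b))>0$, so for small $\eta$ both braces exceed $h(\ell)/2$. The logarithm of the quotient of the two lines is then $K\ell+(s^{-K}x-y)/h(\ell)+O(\delta)$. Divide by $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n$ be so large that $k<[k/s]<[k/s^2]<n$ for all $s\in[a,b]$. Since $Q$ is nonincreasing and maps a uniform variable to one with distribution function $F$, Theorem \ref{tools}(i) allows us to assume that
\begin{equation}\label{uvw}
P_n(s)=\Pi_s(u,v,w),\qquad (u,v,w)=\frac{(S_k,\,S_{[k/s]},\,S_{[k/s^2]})}{S_{n+1}}.
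\end{equation}

By Theorem \ref{tools}(ii), the process $\sqrt k\,(tS_{[k/t]}/k-1)$ converges weakly in $\ell^\infty([a^2,1])$ to $B(t)=tW(1/t)$, which is again a Brownian motion. Because $\log(1+z)=z+O(z^2)$, the process
\[
Z_n(t)=\sqrt k\,\log\big(tS_{[k/t]}/k\big),\qquad a^2\le t\le1,
\]
has the same limit. In particular, its supremum norm $\|Z_n\|$ is $O_p(1)$.

Apply Lemma \ref{lem} to the points \eqref{uvw}. The denominator $S_{n+1}$ cancels, and
\[
\sqrt k\,x=Z_n(s)-Z_n(1),\qquad \sqrt k\,y=Z_n(s^2)-Z_n(s).
\]
Also $w\le S_{[k/a^2]}/S_{n+1}=(a^{-2}+o_p(1))k/n$, by the law of large numbers. So, with probability tending to one, $\delta\le 8\|Z_n\|^2/k+\varepsilon(Lk/n)\le\eta$ for all $s\in[a,b]$, and then
\begin{equation}\label{bound}
\sup_{a\le s\le b}|\kappa_n^*(s)-\Phi Z_n(s)|\le C\big\{8\|Z_n\|^2/\sqrt k+\sqrt k\,\varepsilon(Lk/n)\big\}.
\end{equation}
Here $\Phi:\ell^\infty([a^2,1])\to\ell^\infty([a,b])$ is the bounded linear map
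\[
\Phi f(s)=g(s)\big\{f(s)-f(s^2)-s^{-K}(f(1)-f(s))\big\}.
\]
By \eqref{RC}, the right side of \eqref{bound} is $o_p(1)$. The continuous mapping theorem shows that $\kappa_n^*$ converges weakly to $\Phi B=\mathbb G$.

Next apply Lemma \ref{lem} to $(u,v,w)=(k,[k/s],[k/s^2])/n$. Now $x,y=O(1/k)$ and $w\le Lk/n$, so
\[
\sup_{a\le s\le b}|\kappa_n^*(s)-\kappa_n(s)|=\sqrt k\sup_{a\le s\le b}|p_n(s)-K|=O\big(k^{-1/2}+\sqrt k\,\varepsilon(Lk/n)\big)\to0.
\]
Thus $\kappa_n$ has the same limit.

Finally, the covariance of two Brownian increments is the length of the intersection of their intervals. For $s\le t$, the interval $[s^2,s]$ meets $[t^2,t]$ and $[t,1]$ in lengths $(s-t^2)^+$ and $0$. The interval $[s,1]$ meets them in lengths $t-\max(s,t^2)$ and $1-t$. This gives \eqref{cov}.
\end{proof}

\section{Applications}

\noindent The proof also yields uniform consistency, and the limit law of the integrated statistics considered in \cite{fl} after Segers \cite{segers}.

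\begin{theorem}
Let $F$ be in an extremal domain with index $K$, and assume \eqref{k}.

\textup{(i)} For every $L>a^{-2}$,
\[
\sup_{a\le s\le b}|P_n(s)-K|=O_p\big(k^{-1/2}+\varepsilon(Lk/n)\big)=o_p(1).
\]

\textup{(ii)} If \eqref{RC} holds and $m$ is a probability measure on $[a,b]$, then
\[
\sqrt k\Big(\int P_n\,dm-K\Big)\xrightarrow{\ d\ }\mathcal N\Big(0,\iint\Gamma(s,t)\,dm(s)\,dm(t)\Big).
\]
\end{theorem}

\begin{proof}
The derivation of \eqref{bound} used only $L>a^{-2}$ and $\varepsilon(Lk/n)\to0$, so it gives (i). For (ii), apply the bounded linear functional $f\mapsto\int f\,dm$, defined on bounded Borel functions, to $\kappa_n^*$.
\end{proof}

\section{The two corrections}\label{printed}

\noindent\textbf{The covariance.} For $K=0$, the formula in \cite{fl} is $(1-s^2)/(\log s\log t)^2$. It is not symmetric, and so is not a covariance. Formula \eqref{cov} gives
\[
\Gamma(s,t)=\frac{(1-t)^2+2(s-t^2)^+}{(\log s\log t)^2},\qquad s\le t,
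\]
which agrees with it only on the diagonal. For $K\ne0$, \eqref{cov} gives
\[
\Gamma(\tfrac12,\tfrac12)=\frac{K^2(2^{2K+1}+1)}{4(2^K-1)^2(\log2)^2},
\]
the classical variance of \cite{ddh}. At $K=1$ this is $9/(2\log2)^2$, whereas the formula in \cite{fl} gives $21/(2\log2)^2$.

\medskip
\noindent\textbf{The range in the regularity condition.} We construct $F$ and $k$ such that the limit in \eqref{RC} holds for every $L\le a^{-2}$, while neither $\kappa_n(a)$ nor $\kappa_n^*(a)$ is tight. Let
\[
k_j=2^{4^j},\qquad n_j=k_j^2,\qquad \tau_j=(a^{-2}k_j+1)/n_j,
\]
and take $k(n)=k_j$ for $n_j\le n<n_{j+1}$. Then \eqref{k} holds, and $(\log\log n)/k\to0$.

Choose $j_0\ge1$ with $\tau_{j_0}<1$. Put $p=-1/k_j$ on $[\tau_{j+1},\tau_j)$ for $j\ge j_0$, and $p=-1/2$ on $[\tau_{j_0},1)$. The function $Q(u)=2(1+p(u))/u$ is decreasing, right-continuous and greater than $1$. It therefore defines a distribution with $F(1)=0$, $K=1$ and $\beta=0$. For $n_j\le n<n_{j+1}$ and $j\ge j_0$ we have $a^{-2}k/n<\tau_j$, whence $\sqrt k\,\varepsilon(a^{-2}k/n)\le k^{-1/2}\to0$.

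Now take $n=n_j$ and $s=a$ in \eqref{uvw}. With probability tending to one, $\tau_{j+1}<u<v<\tau_j$ and $w<\tau_{j-1}$. By the central limit theorem, $\mathbb P(w\ge\tau_j)\to1/2$. On $[\tau_{j+1},\tau_{j-1})$, the function $Q(t)$ is a constant multiple of $(1-\theta\mathbf 1_{\{t\ge\tau_j\}})/t$, with $\theta\sim1/k_{j-1}=k^{-1/4}$. Hence, with probability tending to one,
\[
P_n(a)=P_n^0(a)-\frac{\mathbf 1_{\{w\ge\tau_j\}}}{\log(1/a)}\log\Big(1+\frac{\theta v}{w-v}\Big),
\]
where $P_n^0$ is the Pickands process of the Pareto quantile function $1/t$.

Theorem \ref{main} gives $P_n^0(a)=1+O_p(k^{-1/2})$, and $v/(w-v)\to a/(1-a)$ in probability. So $P_n(a)$ has two clusters of values, each of limiting probability $1/2$, separated by a distance of order $k^{-1/4}$. No nonrandom centering makes $\sqrt k\,P_n(a)$ tight.

\begin{thebibliography}{99}

\bibitem{bill} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

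\bibitem{cchm} Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. \emph{Ann. Probab.} 14, 31--85.

\bibitem{dhf} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{ddh} Dekkers, A. L. M. and de Haan, L. (1989). On the estimation of the extreme-value index and large quantile estimation. \emph{Ann. Statist.} 17, 1795--1832.

\bibitem{drees} Drees, H. (1995). Refined Pickands estimators of the extreme value index. \emph{Ann. Statist.} 23, 2059--2080.

\bibitem{fl} Fall, A. M. and Lo, G. S. (2011). On the Pickands stochastic process. arXiv:1111.4469.

\bibitem{alves} Fraga Alves, M. I. (1995). Estimation of the tail parameter in the domain of attraction of an extremal distribution. \emph{J. Statist. Plann. Inference} 45, 143--173.

\bibitem{pickands} Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

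\bibitem{reiss} Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer, New York.

\bibitem{rs} Resnick, S. and St\u{a}ric\u{a}, C. (1997). Smoothing the Hill estimator. \emph{Adv. in Appl. Probab.} 29, 271--293.

\bibitem{segers} Segers, J. (2005). Generalized Pickands estimators for the extreme value index. \emph{J. Statist. Plann. Inference} 128, 381--396.

\bibitem{yun} Yun, S. (2002). On a generalized Pickands estimator of the extreme value index. \emph{J. Statist. Plann. Inference} 102, 389--409.

\bibitem{zds} Zou, J., Davis, R. A. and Samorodnitsky, G. (2017). Extreme value analysis without the largest values: what can be done? arXiv:1712.07381.

\end{thebibliography}

\end{document}
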